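# Ranking Exactly From Few Pairs: Inconsistency, Stability and Query Complexity

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Preference judgments collected from people contradict one another. The usual remedy is to look for the ranking that disagrees with the fewest of them. Judgments cost money, and $n$ items have quadratically many pairs. Known active learning methods buy few pairs and return a ranking of nearly optimal *loss*. Such a ranking may still place the items far from their optimal positions.

We determine what it costs to find the optimal ranking itself. If that ranking disagrees with $K$ judgments, then $O(n\log^2 n+K)$ queries find it with high probability. The value of $K$ need not be known, and nothing is assumed about the errors. The bound is tight for all $n\le K\le n^2$. The same upper bound holds for triplets with arbitrary context effects, and for panels of raters.

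This result is a special case of a bound that applies to each input separately. Let $\Delta$ be the distance by which the optimal ranking can move when every preference is perturbed by a small fixed amount. One algorithm finds the optimum of every input with $O(n\log^2 n+\Delta)$ queries. Conversely, close to every input there is one on which all correct algorithms need $\Omega(\Delta)$ queries.

Radinsky and Ailon asked for a ranking that leaves each item within constant distance of its optimal position, and hoped for $O(n\operatorname{polylog} n)$ queries. Over the inputs with at most $K$ disagreements, this is possible precisely when $K=O(n\operatorname{polylog} n)$, and the distance can then be made zero. We also disprove their conjectures on a recursive sampling algorithm.

**Categories and Subject Descriptors:** H.3 [Information Storage and Retrieval]: Information Search and Retrieval; F.2 [Analysis of Algorithms and Problem Complexity]

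**General Terms:** Theory; Algorithms

**Keywords:** Ranking from pairs, Query complexity, Feedback arc set, Perturbation stability

## 1. INTRODUCTION

A retrieval system trained on preference judgments needs a reference order for the results of each search. The natural reference is the ranking that contradicts the fewest judgments. Its definition involves all $\binom n2$ pairs, and one judgment can change it drastically. It is therefore not obvious that it can be found without paying for most of the pairs.

Radinsky and Ailon [16] studied how much of this expense can be avoided. They showed that $O(n/\varepsilon^2)$ random pairs give a ranking whose loss is within $\varepsilon n^2$ of the optimum. When the optimal loss is also $O(\varepsilon n^2)$, the items are then an average of $O(\varepsilon n)$ places from their optimal positions. They set the goal of reducing this *dislocation* to a constant, and proposed a recursive algorithm with $O(n\operatorname{polylog} n)$ queries. The work that followed [1, 2] solved the problem of approximating the loss. We return to the question about positions, and obtain the following answers.

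- **Query Complexity.** An exactly optimal ranking can be found with $O(n\log^2 n+\mathrm{OPT})$ queries, where $\mathrm{OPT}$ is its loss (Corollary 3.2). Each inconsistent judgment thus adds only a constant to the cost. Both terms are necessary, including the second logarithm (Theorems 5.2 and 5.3).

- **Dislocation.** Suppose $\mathrm{OPT}\le K$. QuickSort reaches average dislocation $O(K/n)$ with $O(n\log n)$ queries. Reducing this to $cK/n$, for a small constant $c$, already takes $\Omega(K)$ queries (Theorem 5.2). For $K\ge n\log^2 n$, that is the price of dislocation zero.

- **Stability.** Many inconsistencies are harmless. The cost is governed by how far the optimum moves under small perturbations of the preferences. We prove this as an upper bound for every input (Theorem 3.1) and as a lower bound near every input (Theorem 5.1). For example, random errors on 49% of the pairs together with $K$ adversarial errors still cost $O(n\log^2 n+K)$ queries.

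- **Triplets and Computation.** The bound $O(n\log^2 n+\mathrm{OPT})$ extends to ordered $k$-sets and to Kemeny aggregation (Proposition 4.6). For pairs, the queries that achieve it can be chosen in time proportional to that bound (Proposition 4.7). The final optimization remains NP-hard [5].

## 2. BACKGROUND AND MOTIVATION

### 2.1 Small Regret and Small Distance

Ailon [1] finds a ranking of loss $(1+\varepsilon)\mathrm{OPT}$ with $O(\varepsilon^{-6}n\log^5 n)$ queries, building on the approximation scheme of Kenyon-Mathieu and Schudy [13]. Ailon, Begleiter and Ezra [2] reduce the dependence on $\varepsilon$ to $\varepsilon^{-3}$. To force an exact answer on 0/1 preferences, one must take $\varepsilon<1/\mathrm{OPT}$. The resulting bound, $n\,\mathrm{OPT}^3\operatorname{polylog}n$, says nothing once $\mathrm{OPT}$ exceeds $n^{1/3}$.

Braverman and Mossel [8] do find the exact optimum, with $O(n\log n)$ comparisons and in polynomial time. They assume that the input comes from a hidden order by reversing each pair independently with a fixed probability below $1/2$. On such inputs our algorithm uses one more logarithmic factor, but its answer is correct with high probability on every input.

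### 2.2 Drawing from Exact Algorithms

Subexponential algorithms parameterized by $\mathrm{OPT}$ are known [6, 11, 12]. They read the whole input. The closest structural result to ours is due to Karpinski and Schudy [12]; see also Feige [11]. It says that in a ranking of loss $O(\mathrm{OPT})$, the distance of an item from its optimal position is at most a constant times the sum of $\sqrt{\mathrm{OPT}}$ and the item's own loss. This leaves on the order of $n\sqrt{\mathrm{OPT}}$ pairs in doubt. We give each item a radius that depends on its surroundings, and leave $O(\mathrm{OPT})$ pairs in doubt. Our radii can be small even when the loss is quadratic.

Several tools are borrowed. Single-item moves, and the counting of items that cross a cut, come from [12, 13]. Sampling pairs at geometric distances in a current ranking is from [2]. Querying where the surviving hypotheses disagree goes back to Cohn, Atlas and Ladner [9]. Our measure of instability extends the stable instances of Bilu and Linial [7], for which it is zero. We also use Vitali's covering argument, region growing in the style of [14], and the sensitivity argument for decision trees [15].

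## 3. WHAT DOES THE OPTIMUM COST?

### 3.1 The Setting

Let $V$ be a set of $n$ items, with $n$ larger than a suitable constant. A *preference matrix* has entries $w(u,v)\in[0,1]$ with $w(u,v)+w(v,u)=1$ for $u\ne v$. It is a *tournament* if these entries are 0 or 1. A query reveals one entry. A ranking is a bijection $\pi:V\to\{1,\dots,n\}$, and its loss is

$$L(\pi)=\sum_{\pi(u)<\pi(v)}w(v,u).$$

This is the loss of [16] without normalization. Its minimum is $\mathrm{OPT}$.

Let $d(\pi,\tau)$ be the number of pairs that $\pi$ and $\tau$ order differently. Every such pair contributes 1 to $L(\pi)+L(\tau)$, so

$$d(\pi,\tau)\le L(\pi)+L(\tau).\tag{3.1}$$

The total dislocation $\sum_v|\pi(v)-\tau(v)|$ lies between $d(\pi,\tau)$ and $2d(\pi,\tau)$ [10].

We often represent $w$ by its margins $M(u,v)=w(u,v)-w(v,u)\in[-1,1]$, with $M(v,v)=0$. For a set $D$ of ordered pairs, $M(D)$ denotes the sum of the margins over $D$.

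For $0<\gamma\le1$, a *$\gamma$-perturbation* of $w$ is a preference matrix that differs from $w$ by at most $\gamma$ in every entry. Its margins differ from $M$ by at most $2\gamma$. Hence, if $\pi$ is optimal for a $\gamma$-perturbation,

$$L(\pi)\le L(\tau)+2\gamma\,d(\pi,\tau)\quad\text{for all }\tau.\tag{3.2}$$

The *instability* of $w$ is

$$\Delta_\gamma(w)=\max\{d(\pi_1,\pi_2):\ \text{each }\pi_i\text{ is optimal for some }\gamma\text{-perturbation of }w\}.$$

### 3.2 The Main Result

**THEOREM 3.1.** *There is a randomized algorithm, given only $n$, with the following property. For every preference matrix $w$, with probability at least $1-1/n$, it determines the set of all optimal rankings of $w$ and makes*

$$O\Big(\inf_{0<\gamma\le1}\ \gamma^{-10}\big(n\log^2n+\Delta_\gamma(w)\big)\Big)$$

*queries.*

The proof is in Section 4. As in [16], only queries are charged. We first record three consequences.

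**COROLLARY 3.2.** *With high probability, the algorithm makes:*

1. *$O(n\log^2n+\mathrm{OPT})$ queries on every input.*
2. *$O_\gamma(n\log^2n)$ queries if all $\gamma$-perturbations of $w$ have the same unique optimum.*
3. *$O_\lambda(n\log^2n+K)$ queries if $w$ is generated as follows. Start from a linear order and reverse the pairs independently, each with its own probability of at most $1/2-\lambda$. An adversary then sees the result and changes $K$ pairs.*

PROOF. For (1), take $\gamma=1/4$. Let $\sigma$ be optimal for $w$, and let $\pi$ be optimal for a $\gamma$-perturbation. By (3.1) and (3.2), $d(\pi,\sigma)\le2\,\mathrm{OPT}+d(\pi,\sigma)/2$. Therefore

$$\Delta_{1/4}(w)\le8\,\mathrm{OPT}.\tag{3.3}$$

In (2), $\Delta_\gamma(w)=0$.

For (3), let $\sigma$ be the initial order, fix $\pi$, and write $d=d(\pi,\sigma)$. Before the adversary acts, Hoeffding's inequality gives $L(\pi)-L(\sigma)\ge\lambda d$ except with probability $e^{-\lambda^2d/2}$. By a union bound, with high probability this holds for all $\pi$ with $d\ge4\lambda^{-2}n\ln n$. The adversary reduces the difference by at most $2K$. Take $\gamma=\lambda/4$. By (3.2), every optimum of a $\gamma$-perturbation has $d\le\max\{4\lambda^{-2}n\ln n,\ 4K/\lambda\}$. □

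## 4. WHICH JUDGMENTS ARE WORTH BUYING?

### 4.1 The Sieve

The algorithm keeps the set of margin matrices that are compatible with the samples seen so far. A *candidate* is a ranking that is exactly optimal for at least one surviving matrix. A pair is *open* if two candidates order it differently.

It matters that we keep matrices. Among the rankings of nearly minimal estimated loss, any one item can be moved a long way. An exact optimum of a surviving matrix must instead resist every local improvement.

A *scale* is a number $R\in\{1/2,1,2,4,\dots\}$. Given a scale $R$ and a ranking $\rho$, let

$$B_v=\{u\ne v:\ |\rho(u)-\rho(v)|\le8R\}.$$

The *tests* of $(\rho,R)$ are the following sets of ordered pairs.

- A *row test* is $\{v\}\times(Y\cap B_v)$, where $Y$ is a set of items consecutive in $\rho$. Its *size* is 1.
- A *block test* is specified by a set $Y\subseteq V$ and two orders of $Y$. It consists of the pairs $(v,u)\in Y^2$ with $u\in B_v$ such that $v$ precedes $u$ in the first order and follows $u$ in the second. Its *size* is $|Y|$.

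There are at most $n^{3s}$ tests of size $s$. The procedure is shown in Figure 1.

> **Algorithm** $\mathrm{SIEVE}(\theta)$
>
> Initially every margin matrix survives. Set $m=\lceil4096\,\theta^{-2}\ln n\rceil$.
>
> For each scale $R$, from the least one that is at least $n/\theta$ down to $1/2$:
>
> 1. Let $\rho$ be any candidate.
> 2. For each $v$, draw $m$ independent uniform items $u_{v,1},\dots,u_{v,m}$ from $B_v$, and query them against $v$.
> 3. For each test $D$ of $(\rho,R)$, set
> $$\widehat M(D)=\sum_v\frac{|B_v|}m\sum_{i:\,(v,u_{v,i})\in D}M(v,u_{v,i}).$$
> 4. Discard every $M'$ for which some test $D$, of size $s$, has $|M'(D)-\widehat M(D)|>\theta sR$. Give up if nothing survives.
>
> Return the candidates and the open pairs.

**Figure 1: The sampling stage.**

A run makes $O(\theta^{-2}n\log n\log(n/\theta))$ queries.

**LEMMA 4.1.** *Whatever happened earlier, a round discards the true matrix $M$ with probability at most $4n^{-5}$.*

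PROOF. For a test $D$ of size $s$, the estimate $\widehat M(D)$ is unbiased. It is a sum of at most $sm$ independent terms, each of absolute value at most $16R/m$. By Hoeffding's inequality, its error exceeds $\theta sR$ with probability at most $2\exp(-\theta^2sm/512)\le2n^{-8s}$. Summing over the tests gives $\sum_{s\ge1}2n^{-5s}\le4n^{-5}$. □

If $M$ survives, every optimal ranking is a candidate. Once the open pairs are queried, the difference in loss between any two candidates is known, and this identifies all optimal rankings. It remains to show that few pairs are open.

### 4.2 How Far Can an Item Move?

The sieve does not use the objects defined in this subsection. Fix a ranking $\sigma$, and name the items $1,\dots,n$ in its order. Fix $0<\gamma\le1$. Let $k=\lceil c_0/\gamma^2\rceil$, where the absolute constant $c_0$ is large enough that

$$(1+\gamma/2)^k(\gamma/200)^2>48k\tag{4.1}$$

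for all such $\gamma$. Put

$$C=4k=\Theta(\gamma^{-2}),\qquad\beta=\frac{\gamma^3}{2\cdot10^6\,C}=\Theta(\gamma^5).$$

An item may leave its place for two reasons. Its neighborhood may be cheap to rearrange, or the item may be cheap to move alone. We measure these separately.

For a ranking $\pi$ and a set $Y$, let $\mathrm{Inv}_\pi(Y)$ consist of the pairs $(u,v)\in Y^2$ with $u<v$ and $\pi(u)>\pi(v)$. Then $L(\pi)-L(\sigma)=M(\mathrm{Inv}_\pi(V))$. The *slack* of an interval $I$ of items is

$$\kappa(I)=\max_\pi\big(\gamma\,|\mathrm{Inv}_\pi(I)|-M(\mathrm{Inv}_\pi(I))\big)\ \ge0.$$

Disjoint intervals can be rearranged independently without creating other inversions. So $\kappa$ is monotone under inclusion, and the slacks of disjoint intervals sum to at most $\kappa(V)$.

Call numbers $\ell_v\ge0$ *admissible* if, for every $v$, each move of $v$ in $\sigma$ by $y>\ell_v$ places raises the loss by more than $\gamma y/2$.

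**LEMMA 4.2.** *There are admissible numbers with $\sum_v\ell_v\le384\,\kappa(V)/\gamma^2$. If $\sigma$ is optimal, then $\kappa(V)\le\gamma\Delta_\gamma(w)$.*

PROOF. Write $g(u,v)=\gamma-M(u,v)$ for $u<v$. Then $|g|\le2$, and $\kappa(V)=\max_\pi g(\mathrm{Inv}_\pi(V))$.

Let $\ell_v$ be the largest $y\ge0$ such that some move of $v$ by $y$ places raises the loss by at most $\gamma y/2$. These numbers are admissible. The pairs $P_v$ inverted by that move satisfy $g(P_v)\ge\gamma\ell_v/2$. Put $S=\sum_v\ell_v$.

Select each item with $\ell_v\ge1$ independently with probability $p=\gamma/96$. Give a selected item the key $v\pm(\ell_v+1/2)$, according to the direction of its move. Give every other item the key $v$. Let $\pi$ sort the items by key, breaking ties arbitrarily.

Compare $g(\mathrm{Inv}_\pi(V))$ with the sum of $g(P_v)$ over the selected items. A pair $\{u,v\}$ contributes equally to both, unless both items are selected and

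$$|u-v|\le\ell_u+\ell_v+1\le3\max(\ell_u,\ell_v).$$

At most $6S$ pairs meet this distance condition, and each causes a discrepancy of at most 4. Taking expectations,

$$\kappa(V)\ge p\gamma S/2-24p^2S=\gamma^2S/384.$$

For the second statement, let $\pi$ attain $\kappa(V)$. It is optimal for the margins $(M(u,v)-\gamma)/(1+\gamma)$, $u<v$. These lie in $[-1,1]$ and within $2\gamma$ of $M$, so they define a $\gamma$-perturbation. If $\sigma$ is optimal for $w$, it follows that $d(\pi,\sigma)\le\Delta_\gamma(w)$ and $L(\pi)\ge L(\sigma)$. Hence $\kappa(V)\le\gamma\Delta_\gamma(w)$. □

Now fix any admissible numbers. A *cut* is an integer $x\in\{0,\dots,n\}$. It separates the positions up to $x$ from the later ones. For a cut $x$ and a scale $R$, define:

- The *window* of $(x,R)$ is the real interval $W=(x-CR,\,x+CR]$.
- An item $u$ is *wild* for $(x,R)$ if $\ell_u>2R$ and $|u-x|\le CR+2\ell_u$.
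- The pair $(x,R)$ is *rough* if $\kappa(W\cap V)>8C\beta R^2$, or if it has more than $\beta R$ wild items.

Only finitely many pairs are rough. Set

$$h(y)=\max\Big\{0,\ \max_{(x,R)\text{ rough}}\Big(2R-\frac{|y-x|}{4C}\Big)\Big\}.$$

This function is $1/(4C)$-Lipschitz. The *radius* $r_u$ is $\max(\ell_u,h(u))$ rounded up to an integer power of two, or 0 if this maximum is 0.

**LEMMA 4.3.** $\ \sum_ur_u=O\big(\frac C\beta\,(\kappa(V)+\sum_u\ell_u)\big)$.

PROOF. Go through the rough pairs in order of decreasing scale. Keep a pair if its window is disjoint from the windows already kept. Every rough $(x,R)$ then has a kept $(x',R')$ with $R'\ge R$ and $|x-x'|\le2CR'$. Consequently,

$$h(y)\le\sum_{(x',R')\text{ kept}}\max\Big\{0,\ 3R'-\frac{|y-x'|}{4C}\Big\}.$$

Summing over the items gives $\sum_uh(u)=O(C\sum_{\text{kept}}R'^2)$.

The kept pairs of large slack contribute at most $\kappa(V)/\beta$ to $\sum R'^2$, because their windows are disjoint.

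Each remaining kept pair has more than $\beta R'$ wild items. For each such item $u$, the interval $[u-3\ell_u,u+3\ell_u]$ covers a length of at least $R'$ of the window. By disjointness again, these pairs satisfy $\sum\beta R'^2\le6\sum_u\ell_u$.

Finally, $r_u\le2\ell_u+2h(u)$. □

### 4.3 What Does One Round Achieve?

Let $c_\pi(x)$ be the number of items $u$ with $u\le x<\pi(u)$. Equally many items cross the cut $x$ in the other direction. Call $\pi$ *$R$-tight* if:

- **(T1)** $|\pi(u)-u|\le\max(R,r_u)$ for every item $u$;
- **(T2)** $c_\pi(x)\le\gamma R/100$ for every cut $x$ with $h(x)\le3R/2$.

Every ranking is $R$-tight when $R\ge100n/\gamma$. The following lemma is the main step.

**LEMMA 4.4.** *Let $\pi$ and $\rho$ be $2R$-tight. Suppose that $\pi$ is optimal for margins $M'$, and that $|M'(D)-M(D)|\le2\beta sR$ for every test $D$ of $(\rho,R)$, where $s$ is its size. Then $\pi$ is $R$-tight.*

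PROOF. We first show that the items cannot move in bulk, which is (T2). We then show that no item can move alone, which is (T1).

*Proof of (T2).* Fix a cut $x$ with $h(x)\le3R/2$. The pair $(x,R)$ is not rough, since otherwise $h(x)\ge2R$. Let $T=\{u:r_u\le2R\}$. Both $\pi$ and $\rho$ move each item of $T$ by at most $2R$ places.

We claim that an item $u\notin T$ is wild if the segment from $u$ to $\pi(u)$ meets the window of $(x,R)$. Indeed, such an item has $|u-x|\le CR+r_u$. It also has $\max(\ell_u,h(u))>2R$, because $2R$ is a power of two. If $h(u)\ge\ell_u$, then $r_u\le2h(u)$, and

$$h(u)\le\frac{3R}2+\frac{CR+2h(u)}{4C}.$$

As $C\ge4$, this gives $h(u)\le2R$, a contradiction. So $\ell_u>2R$ and $r_u\le2\ell_u$, which proves the claim. In particular, there are at most $\beta R$ such items.

For $j\ge0$, define

$$I_j=(x-2jR,\,x+2jR]\cap V,\qquad X_j=\pi^{-1}(I_j),\qquad E_j=|\mathrm{Inv}_\pi(I_j\cap T)|.$$

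Let $1\le j\le C/2$. Each of $I_j$ and $X_j$ has at most $2CR$ items, of which at most $\beta R$ are outside $T$. Restricting either set to $T$ therefore removes at most $2C\beta R^2$ inversions.

The items of $X_j$ are consecutive in $\pi$. Sorting them by $\sigma$ cannot lower the loss under $M'$, so $M'(\mathrm{Inv}_\pi(X_j))\le0$. Two items of $T$ that $\pi$ inverts are less than $4R$ apart in $\sigma$, hence less than $8R$ apart in $\rho$. Thus $\mathrm{Inv}_\pi(X_j\cap T)$ is a block test of size at most $2CR$, and

$$M(\mathrm{Inv}_\pi(X_j\cap T))\le2C\beta R^2+4C\beta R^2.\tag{4.2}$$

On the other hand, $\kappa(I_j)\le8C\beta R^2$, which gives

$$M(\mathrm{Inv}_\pi(I_j\cap T))\ge\gamma E_j-10C\beta R^2.\tag{4.3}$$

Both $X_j\cap T$ and $I_j\cap T$ contain $I_{j-1}\cap T$ and are contained in $I_{j+1}\cap T$. The left sides of (4.2) and (4.3) therefore differ by at most $E_{j+1}-E_{j-1}$. We obtain

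$$E_{j+1}-E_{j-1}\ge\gamma E_j-16C\beta R^2.\tag{4.4}$$

Suppose that $E_1>(\gamma R/200)^2$. The sequence $E_j$ is nondecreasing, so the choice of $\beta$ gives $16C\beta R^2\le\gamma E_j/2$. Then (4.4) yields $E_{j+1}\ge(1+\gamma/2)E_{j-1}$. Using this for $j=2,4,\dots,2k$, and then (4.1),

$$E_{2k+1}\ge(1+\gamma/2)^kE_1>48kR^2.$$

But inverted items of $T$ are less than $4R$ apart, so $E_{2k+1}\le4R\,|I_{2k+1}|\le48kR^2$. This contradiction shows that $E_1\le(\gamma R/200)^2$.

In each direction, at least $c_\pi(x)-\beta R$ items of $T$ cross the cut $x$. They all lie in $I_1$, and two that cross in opposite directions form an inversion. Hence

$$c_\pi(x)\le\beta R+\sqrt{E_1}\le\gamma R/100.$$

*Proof of (T1).* Suppose that $p=\pi(v)$ satisfies $|p-v|>\max(R,r_v)$. Since $\pi$ is $2R$-tight, $r_v<|p-v|\le2R$. A nonzero radius is a power of two, so $r_v\le R$. Thus $\ell_v\le R$ and $h(v)\le R$. It follows that $h\le3R/2$ at all cuts within distance $4R$ of $v$.

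Assume $p>v$. The other case is the mirror image, with the cuts $p-1$ and $v-1$. Let

$$Y=\{v+1,\dots,p\},\qquad Y_\pi=\pi^{-1}(Y),\qquad Y_\rho=\rho^{-1}(Y).$$

Apply (T2) at the cuts $v$ and $p$, for $\pi$ at scale $R$ and for $\rho$ at scale $2R$. This bounds the symmetric differences:

$$|Y_\pi\triangle Y|\le0.04\gamma R,\qquad|Y_\rho\triangle Y|\le0.08\gamma R.$$

Moving $v$ to position $p$ in $\sigma$ raises the loss by $M(\{v\}\times Y)$. By admissibility, this exceeds $\gamma R/2$. Since $|\rho(v)-v|\le2R$, the set $\{v\}\times(Y_\rho\setminus\{v\})$ is a row test. Therefore

$$\begin{aligned}M'(\{v\}\times Y_\pi)&\ge M'(\{v\}\times Y_\rho)-0.12\gamma R\\&\ge M(\{v\}\times Y_\rho)-0.12\gamma R-2\beta R\\&\ge M(\{v\}\times Y)-0.2\gamma R-2\beta R\ >\ 0.\end{aligned}$$

The left side is the amount saved under $M'$ by moving $v$ from position $p$ to position $v+1$ in $\pi$. This contradicts the optimality of $\pi$. □

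### 4.4 Counting the Open Pairs

**PROPOSITION 4.5.** *Let $\theta\le\beta$. If the true matrix survives $\mathrm{SIEVE}(\theta)$, then $O(\gamma^{-8}\Delta_\gamma(w))$ pairs are open at the end.*

PROOF. Take $\sigma$ optimal, with the admissible numbers of Lemma 4.2. Lemmas 4.2 and 4.3 give $\sum_ur_u=O(\gamma^{-8}\Delta_\gamma(w))$.

We show by induction that all candidates are $R$-tight after the round of scale $R$. Before that round they are $2R$-tight; for the first round this holds because $R\ge n/\beta\ge100n/\gamma$. In particular, $\rho$ is $2R$-tight. A candidate remaining after the round is optimal for a matrix $M'$ that passed the same tests as $M$. So Lemma 4.4 applies.

The last scale is $1/2$, and positions are integers. Every final candidate therefore has $|\pi(u)-u|\le r_u$ for all $u$. An open pair is inverted by some candidate, so it satisfies

$$|u-v|<r_u+r_v.\tag{4.5}$$

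Charge each such pair to its item of larger radius. This shows that there are at most $4\sum_ur_u$ of them. □

PROOF OF THEOREM 3.1. Run the sieve afresh with $\theta=1/2,1/4,\dots$. Stop as soon as some run so far has left at most $\theta^{-2}n\log^2n$ open pairs, where $\theta$ is the current value. Query the open pairs of that run, and return its candidates of least loss.

The loop ends by the time $\theta\le n^{-1/2}$, so there are $O(\log^2n)$ rounds in all. By Lemma 4.1, the true matrix survives all of them with probability at least $1-1/n$. In that event the answer is correct.

The costs of the runs grow geometrically. The total is therefore $O(\theta^{-2}n\log^2n)$ for the last $\theta$. Fix any $\gamma$. By Proposition 4.5, the loop stops once $\theta\le\beta$ and $\theta^{-2}n\log^2n$ exceeds a constant times $\gamma^{-8}\Delta_\gamma(w)$. Since $\beta^{-2}=O(\gamma^{-10})$, the bound follows. □

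### 4.5 Triplets and Panels of Raters

The experiments in [16] show that a third result can change the preference between two others. To allow for this, suppose that each pair has $N$ fixed judgments, with no assumed relation among them. A query reveals one chosen judgment. We seek a ranking that contradicts the fewest judgments in total.

This covers two familiar settings. In the first, every $k$-set of items has been given an arbitrary order, so that $N=\binom{n-2}{k-2}$. In the second, $N$ raters each hold a ranking, and the optimum is their Kemeny aggregate.

**PROPOSITION 4.6.** *Let $K$ be the least number of judgments contradicted by a ranking. With probability at least $1-1/n$, all optimal rankings can be found with $O(n\log^2n+K)$ queries. The constant does not depend on $N$.*

PROOF. Let $w$ average the $N$ judgments of each pair, so that $\mathrm{OPT}=K/N$. Run the sieve once, with $\gamma=1/4$ and $\theta=\beta$. Answer each of its queries with a uniformly random judgment of the pair, coded as $\pm1$. The proof of Lemma 4.1 needs only that the answers are independent, unbiased and bounded by 1, so it still applies. By Proposition 4.5 and (3.3), $O(K/N)$ pairs are open. Reading all their judgments costs $O(K)$. □

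### 4.6 Choosing the Pairs Quickly

The sieve is not computationally efficient. For the bound in terms of $\mathrm{OPT}$, however, the radii can be computed directly. We use the following known fact. Randomized QuickSort, with comparisons decided by the sign of $M$, takes $O(n\log n)$ expected time [4] and has expected loss at most $5\,\mathrm{OPT}$ [3].

**PROPOSITION 4.7.** *In expected time $O(n\log^2n+\mathrm{OPT})$, one can compute a ranking $\sigma$ and query a list of pairs with the following property. With probability at least $1-1/n$, every optimal ranking agrees with $\sigma$ on all unlisted pairs.*

PROOF. Let $\sigma$ be the output of QuickSort. Take $\gamma=1/2$ and $\eta=\beta/(12C)$. Let $b_v(y)$ be the loss of $\sigma$ on the pairs $\{u,v\}$ with $|u-v|\le y$.

For each $v$ and each power of two $1\le P\le n/\eta$, estimate $b_v(P)$ to within $\eta P$ from $O(\log n)$ random pairs. All estimates are accurate with probability at least $1-1/n$. We assume this from now on; the failure event adds $O(n)$ to the expected time.

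Let $\ell_v$ be the largest $P$ whose estimate is at least $2\eta P$, or 0 if there is none. Then $\sum_v\ell_v\le2L(\sigma)/\eta$. Rounding $y$ up to a power of two shows that $b_v(y)\le6\eta y$ for all integers $y>\ell_v$. A move of $v$ by $y$ places raises the loss by at least $y-2b_v(y)$, so the numbers $\ell_v$ are admissible.

For $u<v$ we have $\gamma-M(u,v)\le2w(v,u)$. So the slack of an interval is at most twice the loss of $\sigma$ inside it. If $(x,R)$ has at most $\beta R$ wild items, the loss inside its window is at most

$$\beta R\cdot2CR+2CR\cdot6\eta\cdot2CR=4C\beta R^2.$$

Hence a pair $(x,R)$ is rough exactly when it has more than $\beta R$ wild items.

At a given scale, each item is wild for an interval of cuts. Prefix sums therefore find all rough pairs in $O(n\log n)$ time, and two sweeps compute $h$. List and query the pairs satisfying (4.5). By Lemma 4.3, this takes time $O(n+\sum_ur_u)=O(n+L(\sigma))$.

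Finally, let $\pi$ be optimal. Apply Lemma 4.4 at decreasing scales with $M'=M$ and $\rho=\sigma$, which is tight at every scale. We get $|\pi(u)-u|\le r_u$ for all $u$, so $\pi$ inverts only listed pairs. □

## 5. CAN WE PAY LESS?

### 5.1 Near Any Given Input

**THEOREM 5.1.** *For every $w$ and $\gamma$, there is a preference matrix $w'$ within $4\gamma$ of $w$ in every entry with the following property. If an algorithm finds an optimal ranking with probability at least $2/3$ on every preference matrix within $4\gamma$ of $w$, then its expected number of queries on $w'$ is at least $\Delta_\gamma(w)/12$.*

PROOF. We construct one matrix whose optimal rankings disagree on many pairs.

Represent a ranking by the 0/1 vector of its inversions relative to a fixed order. Up to a constant, its loss is its inner product with $M$. Let $\mathcal P$ be the convex hull of these vectors. Let $\pi_1,\pi_2$ attain $\Delta=\Delta_\gamma(w)$. Let $D$ be the set of coordinates where they differ, and let $z=(\pi_1+\pi_2)/2$.

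Each $\pi_i$ is optimal for margins within $2\gamma$ of $M$. So $\langle M,\pi_i-x\rangle\le2\gamma\|\pi_i-x\|_1$ for every $x\in\mathcal P$. Averaging over $i$,

$$\langle M,z-x\rangle\le\gamma\Delta+2\gamma\sum_{e\notin D}|x_e-z_e|.\tag{5.1}$$

By the minimax theorem, $\langle M,x\rangle+\langle g,x-z\rangle$ has a saddle point $(x,g)$, where $x\in\mathcal P$ minimizes and $g$ maximizes subject to $\|g\|_\infty\le4\gamma$. The point $x$ minimizes $\langle M,x\rangle+4\gamma\|x-z\|_1$. Comparing it with $z$ gives $4\gamma\|x-z\|_1\le\langle M,z-x\rangle$. By (5.1),

$$\sum_{e\in D}|x_e-1/2|\le\Delta/4.$$

So at least $\Delta/2$ coordinates of $x$ lie strictly between 0 and 1.

The point $x$ also minimizes $\langle M+g,\cdot\rangle$ over $\mathcal P$. Let $w'$ have margins $c(M+g)$, with $c$ slightly below $1/(1+4\gamma)$. Its entries lie strictly between 0 and 1, and differ from those of $w$ by less than $4\gamma$. Moreover, $x$ is a convex combination of its optimal rankings. For every fractional coordinate $e$, both orders of the pair $e$ thus occur in optimal rankings of $w'$.

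Fix such a pair. On $w'$, the algorithm outputs one of its two orders with probability at least $1/2$. Change the entry of $e$ slightly in favor of the other order. Every optimal ranking now uses that other order. The two executions are identical unless $e$ is queried. Hence $e$ is queried on $w'$ with probability at least $1/2-1/3$. Summing over the fractional coordinates proves the theorem. □

Let $Q(w,\gamma)$ be the least worst-case expected number of queries for exact ranking, with success probability $2/3$, on the $\gamma$-perturbations of $w$. The algorithm may be designed for this particular $w$. Theorems 3.1 and 5.1 give, for every $w$,

$$\tfrac1{12}\Delta_{\gamma/4}(w)\ \le\ Q(w,\gamma)\ \le\ O\big(\gamma^{-10}(n\log^2n+\Delta_{2\gamma}(w))\big).$$

For the upper bound, note that a $\gamma$-perturbation $w'$ has $\Delta_\gamma(w')\le\Delta_{2\gamma}(w)$. No pair need be bought twice, so failures add $O(n)$ to the expectation. The algorithm that achieves this bound knows neither $w$ nor $\gamma$.

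### 5.2 Is Small Dislocation Cheaper than None?

In the next two proofs the input is random. By averaging over the algorithm's coins, we may take the algorithm to be deterministic.

**THEOREM 5.2.** *There is a constant $c>0$ such that the following holds for $n\le K\le n^2$. No algorithm with at most $cK$ queries returns, with probability $2/3$ on every tournament with $\mathrm{OPT}\le K$, a ranking within distance $cK$ of some optimal ranking.*

PROOF. Let $c_1$ be a large constant. Put $t=\lceil K/(c_1n)\rceil$ and $b=\lfloor n/(9t)\rfloor$. Then $b\ge c_1/10$, $bt^2=\Omega(K)$, and $9bt^2\le K$.

Form $b$ blocks of $9t$ items. Arrange the blocks and the leftover items in a line, and let all preferences that are not inside a block follow this line. Split each block into groups $A_0,A_1,A_2$ of $3t$ items. Each group is linearly ordered, and all of $A_i$ is preferred to all of $A_{i+1}$, with indices modulo 3.

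A block has $27t^3$ cyclic triangles, and each pair from different groups lies in $3t$ of them. Every ranking therefore contradicts at least $9t^2$ such pairs in each block.

Independently in each block, choose a uniform *type* $i$, a uniform item $u$ in the first third of $A_i$, and a uniform item $v$ in the last third of $A_{i+1}$. Reverse the pair $\{u,v\}$. There are $3t^2$ equally likely choices.

The order $A_{i+1},A_{i+2},A_i$ now loses $9t^2-1$ in the block, so $\mathrm{OPT}\le K$. By the triangle count, every optimal ranking loses exactly this much in each block. To do so it must place $v$ before $u$ and respect the order inside each group. It therefore places the middle third of $A_{i+1}$ before the middle third of $A_i$.

On the other hand, count triangles among the three middle thirds. For any ranking there is a *bad* type $i$, for which at least $t^2/3$ pairs from the middle thirds of $A_i$ and $A_{i+1}$ have the item of $A_i$ first.

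Suppose the algorithm makes at most $bt^2/10$ queries. At most $b/5$ blocks receive more than $t^2/2$ queries. In a given block, the reversed pair is found within the first $t^2/2$ queries to that block with probability at most $1/6$. By Markov's inequality, with probability at least $2/3$ this happens in at most $b/2$ blocks. In that case at least $0.3b$ blocks have received at most $t^2/2$ queries, none of them to the reversed pair.

Condition on all the answers, which fix the output. The types of these blocks are independent, and each is bad for the output with probability at least $1/6$. If $c_1$ is large, at least $b/40$ of them are bad with probability at least $0.9$. So with probability at least $0.6$, the output is at distance at least $bt^2/120$ from every optimal ranking. □

By (3.1), QuickSort comes within expected distance $6K$ of every optimum. Only a constant factor in distance thus separates a cost of $O(n\log n)$ from a cost of $\Omega(K)$. Taking $K=n^2$ also shows that the dislocation bound of [16] needs its assumption of small optimal loss.

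### 5.3 Is the Second Logarithm Needed?

**THEOREM 5.3.** *Finding an optimal ranking with probability $2/3$, on all tournaments with $\mathrm{OPT}\le n$, requires $\Omega(n\log^2n)$ queries.*

PROOF. Start from the linear order $1,\dots,n$. Call the multiples of 10 up to $n/2$ *movers*. For a mover $v$ and a power of ten $R\in[n^{0.05},n^{0.1}]$, the *cell* $(v,R)$ consists of the pairs $\{v,u\}$ such that $R<u-v\le10R$ and $u$ is not a multiple of 10. It has $8.1R$ pairs. The cells are disjoint, and each mover has $\Theta(\log n)$ of them.

Activate each cell independently with probability $n^{-1/2}$. In an active cell, reverse each pair independently with probability $0.9$. The expected number of reversals is $O(n^{0.6})$, so with probability $1-o(1)$ there are at most $n^{0.7}$. In that event $\mathrm{OPT}\le n^{0.7}$. By (3.1), every optimal ranking then moves at most $4n^{0.7}$ items from their original positions.

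Suppose the algorithm makes at most $cn\log^2n$ queries, for a small constant $c$, and outputs $\pi$. Call a mover $v$ *neglected* if both of the following hold:

1. One of its cells received at most $0.1\log_{10}n$ queries, and none showed a reversal.
2. We have $\pi(u)=u$ for all $v\le u\le v+10n^{0.1}$.

Whether a mover is neglected is determined by the answers.

For small $c$, at most $n/100$ movers have more than $0.1\log_{10}n$ queries in every cell. If there are at most $n^{0.7}$ reversals and $\pi$ is optimal, then only $O(n^{0.8})$ movers show a reversal or violate (2). At least $n/40$ movers are then neglected.

It remains to show that $\pi$ is unlikely to be optimal when this many movers are neglected. Condition on any such sequence of answers. The cells remain independent. A cell $(v,R)$ as in (1) is active with probability at least

$$n^{-1/2}\cdot0.1^{\,0.1\log_{10}n}=n^{-0.6}.$$

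If it is active, it has more than $5R$ reversed pairs with probability at least $1/2$. By (2), moving $v$ down by $10R$ places then improves $\pi$. So $\pi$ is optimal with conditional probability at most $(1-n^{-0.6}/2)^{n/40}=o(1)$. The overall success probability is $o(1)$. □

Together with Corollary 3.2, the last two theorems give the exact order of the query complexity.

**COROLLARY 5.4.** *For $n\le K\le n^2$, finding an optimal ranking on tournaments with $\mathrm{OPT}\le K$ has randomized query complexity $\Theta(n\log^2n+K)$.*

### 5.4 Why Not Split and Recurse?

The algorithm $\mathrm{ALG}^{rec}_\varepsilon$ of [16] samples $an$ uniform pairs, with $a=\Theta(\varepsilon^{-2})$, and ranks the items from this sample. It picks a random $q\in[n/3,2n/3]$, separates the top $q$ items from the rest, and recurses on both parts. Its regret was conjectured to be negligible compared with $\mathrm{OPT}$. It was also conjectured to beat uniform sampling with the same budget. The first split is already an obstacle to both.

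**PROPOSITION 5.5.** *Let $1\le a\le n/40$, and let the input be a uniformly random linear order, so that $\mathrm{OPT}=0$. The expected loss of $\mathrm{ALG}^{rec}_\varepsilon$ is $\Omega(n^2/a^2)$.*

PROOF. Put $t=\lfloor n/(20a)\rfloor$. Let $Z$ be the set of items with true ranks $q-t+1,\dots,q+t$. The expected number of pairs of the first sample that lie inside $Z$ is at most $an(2t/n)^2\le t/5$. Call an item of $Z$ *free* if it belongs to no such pair.

Condition on $q$, the sample, the set $Z$, the algorithm's coins, and the ranks of all items that are not free. This fixes the answers to the first sample, and hence the split. The free items are uniformly distributed over their ranks. Say that $f_1$ of these ranks are at most $q$, and $f_2$ are larger.

Each free item is on the wrong side of the split with probability at least $\min(f_1,f_2)/(f_1+f_2)$. The expected number of misplaced items is therefore at least $\mathbb E\min(f_1,f_2)\ge3t/5$.

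The two sides contain the same number $s$ of misplaced items. These items form $s^2$ inversions, which the recursion cannot repair. Finally, $\mathbb Es^2\ge(\mathbb Es)^2\ge(0.3t)^2$. □

For fixed $\varepsilon$, the regret is thus a constant fraction of $n^2$. The recursion spends $\Theta(\varepsilon^{-2}n\log n)$ queries. With that budget, uniform sampling has expected regret $O(\varepsilon n^2/\sqrt{\log n})$ by Proposition 4.2 of [16]. Both conjectures therefore fail for every fixed $\varepsilon$ once $n$ is large.

## 6. CONCLUSIONS AND DISCUSSIONS

The optimal ranking is defined by all the pairs, but usually depends on few of them. A sample of $O(n\log^2n)$ judgments fixes the order of all but $O(\mathrm{OPT})$ pairs, and buying those pairs gives the exact answer. For a fixed perturbation size, the number of pairs left open is controlled by the instability of the input, and nearby inputs force every algorithm to pay for that instability.

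Several questions remain. We have not optimized the factor $\gamma^{-10}$, and our bounds do not match when $\gamma$ tends to zero with $n$. We can choose the pairs efficiently for the bound in terms of $\mathrm{OPT}$, but not for the finer bound in terms of $\Delta_\gamma$. Finally, our loss treats all positions equally. It would be useful to know the cost of the exact optimum under losses that emphasize the top of the list.

## 7. REFERENCES

[1] N. Ailon. An active learning algorithm for ranking from pairwise preferences with an almost optimal query complexity. *Journal of Machine Learning Research*, 13:137–164, 2012.

[2] N. Ailon, R. Begleiter, and E. Ezra. Active learning using smooth relative regret approximations with applications. *Journal of Machine Learning Research*, 15, 2014. arXiv:1110.2136.

[3] N. Ailon, M. Charikar, and A. Newman. Aggregating inconsistent information: Ranking and clustering. *Journal of the ACM*, 55(5), 2008.

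[4] N. Ailon and M. Mohri. An efficient reduction of ranking to classification. In *COLT*, 2008.

[5] N. Alon. Ranking tournaments. *SIAM Journal on Discrete Mathematics*, 20(1):137–142, 2006.

[6] N. Alon, D. Lokshtanov, and S. Saurabh. Fast FAST. In *ICALP*, 2009.

[7] Y. Bilu and N. Linial. Are stable instances easy? *Combinatorics, Probability and Computing*, 21(5):643–660, 2012.

[8] M. Braverman and E. Mossel. Noisy sorting without resampling. In *SODA*, pages 268–276, 2008.

[9] D. Cohn, L. Atlas, and R. Ladner. Improving generalization with active learning. *Machine Learning*, 15(2):201–221, 1994.

[10] P. Diaconis and R. Graham. Spearman's footrule as a measure of disarray. *Journal of the Royal Statistical Society B*, 39(2):262–268, 1977.

[11] U. Feige. Faster FAST (feedback arc set in tournaments). arXiv:0911.5094, 2009.

[12] M. Karpinski and W. Schudy. Faster algorithms for feedback arc set tournament, Kemeny rank aggregation and betweenness tournament. In *ISAAC*, 2010.

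[13] C. Kenyon-Mathieu and W. Schudy. How to rank with few errors. In *STOC*, pages 95–103, 2007.

[14] T. Leighton and S. Rao. Multicommodity max-flow min-cut theorems and their use in designing approximation algorithms. *Journal of the ACM*, 46(6):787–832, 1999.

[15] N. Nisan. CREW PRAMs and decision trees. *SIAM Journal on Computing*, 20(6):999–1007, 1991.

[16] K. Radinsky and N. Ailon. Ranking from pairs and triplets: Information quality, evaluation methods and query complexity. In *WSDM*, 2011.
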